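# A short proof of efficiency for a convolution estimator of the response density in nonlinear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In parametric regression with centered errors independent of the covariates, and with responses missing at random, the response density can be estimated by a convolution of two kernel estimators. Müller (2012) proved that a weighted estimator of this type has a uniform $n^{1/2}$-expansion, obeys a functional central limit theorem and is efficient. Her result requires a smooth error density with finite Fisher information, a smooth and nondegenerate regression model whose regression values have a density of bounded variation, a smooth second order kernel, a bandwidth with $nb^{7/2}\to\infty$ and $nb^4\to0$, and an efficient parameter estimator. We give a shorter proof of the whole theorem. An exact identity reduces the effects of the estimated parameter and of the weights to the $L_2$-consistency of five kernel averages, which follows from one elementary inequality. Two of the original assumptions are not needed.

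*Keywords:* convolution estimator, empirical likelihood, missing at random, canonical gradient, functional central limit theorem.

*MSC:* 62G07, 62J02, 62G20

## 1. Introduction

Let $Y=r_\vartheta(X)+\varepsilon$, with $\vartheta$ in an open subset of $\mathbb R^p$. The error $\varepsilon$ has mean zero, finite variance $\sigma^2$ and density $f$, and it is independent of the covariate vector $X$, whose law is $M$. The data are $n$ independent copies of $(X,\delta Y,\delta)$, where $\delta$ indicates whether $Y$ was recorded. Responses are *missing at random*, so $P(\delta=1\mid X,Y)=\pi(X)$, and we assume $E\delta>0$. It follows that $\varepsilon$ is independent of the pair $(X,\delta)$.

If $Z=r_\vartheta(X)$ has a density $g$, then $Y$ has the density $q=f*g$. Given an estimator $\hat\vartheta$ and a kernel $k$, put $\hat\varepsilon_j=Y_j-r_{\hat\vartheta}(X_j)$, $N=\sum_j\delta_j$ and $k_b(z)=k(z/b)/b$. Müller (2012) estimates $q$ by $\hat q_w=\hat f_w*\hat g$, where

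$$
\hat f_w(z)=\frac1N\sum_{j=1}^n\delta_j\hat w_jk_b(z-\hat\varepsilon_j),\qquad
\hat g(z)=\frac1n\sum_{j=1}^nk_b\{z-r_{\hat\vartheta}(X_j)\}.
$$

The empirical likelihood weights are $\hat w_j=1/(1+\hat\lambda\delta_j\hat\varepsilon_j)$. If the observed residuals take both signs, $\hat\lambda$ is the unique number that makes all weights positive and gives $\sum_j\delta_j\hat w_j\hat\varepsilon_j=0$. Otherwise $\hat\lambda=0$.

Her Theorem 3 states that $\hat q_w$ is uniformly asymptotically linear, asymptotically Gaussian as a process, and efficient at every point. It assumes the smoothness and bandwidth conditions of Section 2, finite and nonsingular information, and an efficient $\hat\vartheta$. This is the theorem we reprove.

Parametric rates for estimators of this kind go back to Frees (1994); see also Saavedra and Cao (1999) and Giné and Mason (2007). The arguments closest to Müller's are those of Schick and Wefelmeyer (2007) for linear processes and Schick and Wefelmeyer (2013) for nonparametric regression. Like hers, they expand the convolution around nonrandom factors. This calls for rates for both estimated factors and a separate expansion of each linear term. Müller also needs weighted $L_2$-bounds to deal with the $\hat w_j$. We know of no other proof of her theorem.

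We compare $\hat q_w$ instead with the unweighted estimator $\tilde q$ that uses the true parameter. The difference is *exactly*

$$
\hat q_w-\tilde q=(\hat\vartheta-\vartheta)^\top(B_1*\hat g-\tilde f'*B_3)-\hat\lambda\,B_2*\hat g, \tag{1.1}
$$

where $\tilde f,B_1,B_2,B_3$ are kernel averages defined below. The factors $\hat\vartheta-\vartheta$ and $\hat\lambda$ already have order $n^{-1/2}$, so the five functions on the right need only be consistent in $L_2$. No asymptotic expansion of $\hat g$, no $L_2$-bias rate and no weighted norm is required.

Several ingredients are borrowed. The decomposition of $\tilde q$ and the use of bounded variation follow Müller (2012) and Schick and Wefelmeyer (2013, Section 2). The treatment of $\hat\lambda$ is Owen's (2001), as adapted by Müller (2009). The latter article also compares an estimator of a smooth expectation with its version for known $\vartheta$, and uses the same identity for the weights. Our Taylor step for $B_1$ has a counterpart in Lemma 1 of Müller (2012), and the canonical gradient is hers. We prove all that we use from these sources, and quote only textbook results on weak convergence and efficiency.

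Section 2 contains the conditions and treats $\tilde q$. Section 3 establishes (1.1) and expands $\hat q_w$. The main result, Theorem 3, closes Section 4. Section 5 discusses the assumptions, and the lemmas are proved in Section 6.

## 2. The estimator with known parameter

We use the following conditions, all of which are assumed in Müller's theorem or implied by its hypotheses.

**Condition K.** The kernel has three continuous derivatives, and $k,k',k'',k'''\in L_2$. Moreover $\int k(u)\,du=1$, $\int uk(u)\,du=0$ and $\int u^2|k(u)|\,du<\infty$.

**Condition F.** The density $f$ is differentiable, and $f'$ is integrable and Lipschitz.

**Condition G.** The variable $Z$ has a density $g$ of bounded variation.

**Condition R.** The map $\tau\mapsto r_\tau(x)$ has a gradient $\dot r_\tau(x)$ with $|\dot r_\tau(x)-\dot r_\vartheta(x)|\le|\tau-\vartheta|a(x)$ for some $a\in L_2(M)$. The vector $H=\dot r_\vartheta(X)$ has a finite fourth moment.

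**Condition T.** The difference $\Delta=\hat\vartheta-\vartheta$ is $O_p(n^{-1/2})$.

**Condition B.** The bandwidth satisfies $nb^{7/2}\to\infty$ and $nb^4\to0$.

Her requirement that $nb^\alpha\to\infty$ for some $\alpha\ge7/2$ is equivalent to the first part of Condition B, since $b\to0$.

Write $E_n$ for the average over $j=1,\dots,n$, suppressing the index, and set

$$
d_j=\delta_j/E\delta,\qquad \omega_j=n\delta_j/N=\kappa_nd_j,\qquad \kappa_n=nE\delta/N=1+O_p(n^{-1/2}).
$$

We ignore events whose probability tends to zero, such as $N=0$. Let $C_0$ be the space of continuous functions on $\mathbb R$ that vanish at infinity, with the sup-norm. For $h_1,h_2\in L_2$ we have

$$
h_1*h_2\in C_0,\qquad \|h_1*h_2\|_\infty\le\|h_1\|_2\|h_2\|_2,\qquad \|h_1*k_b-h_1\|_2\to0. \tag{2.1}
$$

Under Conditions F and G, the functions $f$, $f'$ and $g$ are bounded and integrable, and hence lie in $L_2$.

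We say that $\hat V$ *approximates* $V$ if $E_n|\hat V-V|=O_p(n^{-1/2})$. In that case $\omega\hat V$ approximates $dV$, provided $E|V|<\infty$. The next lemma is our only bound for kernel averages.

**Lemma 1.** *Let $(U_j,V_j)$ be independent copies of $(U,V)$, where $U$ is real and $V$ is a scalar, vector or matrix with $E|V|^2<\infty$. Let $\hat V$ approximate $V$, and let $D_1,\dots,D_n$ be any random variables with $E_nD^2=O_p(n^{-1})$. For nonrandom, continuously differentiable $h=h_n$ with $h,h'\in L_2$, put*

$$
S_s=E_n[\hat Vh(\cdot-U-sD)]-E[Vh(\cdot-U)].
$$

*Then $\|S_0\|_2=O_p(n^{-1/2})\|h\|_2$ and $\sup_{|s|\le1}\|S_s\|_2=O_p(n^{-1/2})(\|h\|_2+\|h'\|_2)$.*

Under Condition K, and for $b\to0$, the choice $h=(k_b)^{(i)}$ with $i=0,1,2$ gives

$$
\|S_0\|_2=O_p(n^{-1/2}b^{-i-1/2}),\qquad \sup_{|s|\le1}\|S_s\|_2=O_p(n^{-1/2}b^{-i-3/2}). \tag{2.2}
$$

Now put $K=k*k$, so that $K_b=k_b*k_b$, and define

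$$
A_1(y)=E_n[d\{g(y-\varepsilon)-q(y)\}],\qquad A_2(y)=E_n[f(y-Z)-q(y)].
$$

**Lemma 2.** *Assume Conditions K, F and G, and let $\xi$ be a centered, square-integrable vector function of $(X,\delta Y,\delta)$. Then $n^{1/2}(A_1,A_2,E_n\xi)$ converges in distribution, with respect to the sup-norm, to a centered Gaussian limit whose first two components lie in $C_0$. If $b\to0$, then $\|K_b*A_i-A_i\|_\infty=o_p(n^{-1/2})$ for $i=1,2$.*

The estimator with known parameter is $\tilde q=\tilde f*\tilde g$, where $\tilde f=E_n[\omega k_b(\cdot-\varepsilon)]$ and $\tilde g=E_n[k_b(\cdot-Z)]$.

**Theorem 1.** *Under Conditions K, F, G and B, $\|\tilde q-q-A_1-A_2\|_\infty=o_p(n^{-1/2})$.*

*Proof.* Since $E_n\omega=1$, multiplying out gives

$$
\tilde q=K_b*q+\kappa_nK_b*A_1+K_b*A_2+(\tilde f-f*k_b)*(\tilde g-g*k_b).
$$

The derivative $q'=f'*g$ is Lipschitz. The kernel $K$ has integral one, first moment zero and a finite absolute second moment. Hence $\|K_b*q-q\|_\infty=O(b^2)=o(n^{-1/2})$. By Lemma 2, the next two terms equal $A_1+A_2+o_p(n^{-1/2})$ uniformly. By (2.1) and the first bound in (2.2), the last term is uniformly $O_p\{(nb)^{-1}\}=o_p(n^{-1/2})$. □

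## 3. Expansion of the weighted estimator

Let $D_j=r_{\hat\vartheta}(X_j)-Z_j$, so that $\hat\varepsilon_j=\varepsilon_j-D_j$. Condition R gives

$$
D_j=\Delta^\top\hat H_j,\qquad \hat H_j=\int_0^1\dot r_{\vartheta+s\Delta}(X_j)\,ds,\qquad |\hat H_j-H_j|\le|\Delta|a(X_j).
$$

Under Condition T, therefore, $E_nD^2=O_p(n^{-1})$ and $\hat H$ approximates $H$. Also $\hat H\hat H^\top$ approximates $HH^\top$, because their difference is bounded by $2|\Delta|a|H|+|\Delta|^2a^2$. Put $\varrho=E(H\mid\delta=1)=E(dH)$.

**Lemma 3.** *Under Conditions R and T, $\omega\hat w\hat\varepsilon$ approximates $d\varepsilon$, and*

$$
\hat\lambda=\sigma^{-2}\{E_n(d\varepsilon)-\varrho^\top\Delta\}+o_p(n^{-1/2})=O_p(n^{-1/2}).
$$

The functions $\psi(z)=zf(z)$ and $\chi(z)=E(H\mid Z=z)g(z)$ are square-integrable, since $\|\psi\|_2^2\le\sigma^2\|f\|_\infty$ and $\|\chi\|_2^2\le E|H|^2\|g\|_\infty$. Define

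$$
\bar q(y)=\psi*g(y)=E[\varepsilon g(y-\varepsilon)],\qquad \dot q(y)=-f'*\chi(y)=-E[Hf'(y-Z)],
$$

and $c=\dot q+\varrho q'+\sigma^{-2}\varrho\bar q$. By (2.1), $\bar q$ and the coordinates of $c$ belong to $C_0$.

**Theorem 2.** *Under Conditions K, F, G, R, T and B,*

$$
\|\hat q_w-q-A_1-A_2+\sigma^{-2}\bar q\,E_n(d\varepsilon)-c^\top\Delta\|_\infty=o_p(n^{-1/2}).
$$

*Proof.* Introduce

$$
\begin{aligned}
B_1&=\int_0^1E_n[\omega\hat Hk_b'(\cdot-\varepsilon+sD)]\,ds,\\
B_2&=E_n[\omega\hat w\hat\varepsilon\,k_b(\cdot-\varepsilon+D)],\\
B_3&=\int_0^1E_n[\hat Hk_b(\cdot-Z-sD)]\,ds.
\end{aligned}
$$

The relation $\hat w=1-\hat\lambda\delta\hat w\hat\varepsilon$ and the fundamental theorem of calculus give

$$
\hat f_w-\tilde f=\Delta^\top B_1-\hat\lambda B_2,\qquad \hat g-\tilde g=-\Delta^\top B_3'.
$$

Insert these into $\hat q_w-\tilde q=(\hat f_w-\tilde f)*\hat g+\tilde f*(\hat g-\tilde g)$ and use $\tilde f*B_3'=\tilde f'*B_3$. This proves (1.1).

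We claim that, in $L_2$ and in probability,

$$
\hat g\to g,\qquad B_3\to\chi,\qquad B_2\to\psi,\qquad \tilde f'\to f',\qquad B_1\to\varrho f'. \tag{3.1}
$$

Let $B_0=E_n[\omega\hat Hk_b'(\cdot-\varepsilon)]$, and apply Lemma 1 with the following choices.

| Average | $U$ | $V$ | $h$ | $E[Vh(\cdot-U)]$ |
|---|---|---|---|---|
| $\hat g$ | $Z$ | $1$ | $k_b$ | $g*k_b$ |
| $B_3$ | $Z$ | $H$ | $k_b$ | $\chi*k_b$ |
| $B_2$ | $\varepsilon$ | $d\varepsilon$ | $k_b$ | $\psi*k_b$ |
| $\tilde f'$ | $\varepsilon$ | $d$ | $k_b'$ | $f'*k_b$ |
| $B_0$ | $\varepsilon$ | $dH$ | $k_b'$ | $\varrho f'*k_b$ |

The first three rows use the second bound in (2.2). The last two have no shift and use the first bound. In every row, the average lies within $O_p(n^{-1/2}b^{-3/2})=o_p(1)$ of the last entry, which converges by (2.1).

To obtain (3.1) it remains to compare $B_1$ with $B_0$. Taylor's formula gives

$$
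B_1-B_0=\int_0^1(1-s)\,E_n[\omega\hat H\hat H^\top k_b''(\cdot-\varepsilon+sD)]\,\Delta\,ds.
$$

Apply (2.2) with $i=2$ and $V=dHH^\top$. Uniformly in $s$, the average in the integrand lies within $O_p(n^{-1/2}b^{-7/2})$ of $E(dHH^\top)\,f*k_b''$ in $L_2$. Since $\|f*k_b''\|_2\le\|f'\|_1\|k_b'\|_2=O(b^{-3/2})$, we obtain

$$
\|B_1-B_0\|_2=O_p(n^{-1/2}b^{-3/2}+n^{-1}b^{-7/2})=o_p(1). \tag{3.2}
$$

This proves (3.1). As $\Delta$ and $\hat\lambda$ are $O_p(n^{-1/2})$, relations (1.1), (2.1) and (3.1) yield

$$
\|\hat q_w-\tilde q-\Delta^\top(\varrho q'+\dot q)+\hat\lambda\bar q\|_\infty=o_p(n^{-1/2}).
$$

Now substitute Theorem 1 and Lemma 3. □

## 4. Efficiency and main result

Let $\ell=-f'/f$ and suppose that $J=E\ell^2(\varepsilon)$ is finite. Integration by parts gives $E\ell(\varepsilon)=0$ and $E[\varepsilon\ell(\varepsilon)]=1$. Set

$$
\zeta=(H-\varrho)\ell(\varepsilon)+\sigma^{-2}\varrho\varepsilon,\qquad I=E(\delta\zeta\zeta^\top).
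$$

The quadratic form

$$
t^\top It=J\,E[\delta\{t^\top(H-\varrho)\}^2]+\sigma^{-2}(t^\top\varrho)^2E\delta
$$

vanishes only if $\delta t^\top H=0$ almost surely. Thus $I$ is invertible whenever $E(\delta HH^\top)$ is.

Let $\mathcal S$ consist of the functions $\varphi$ with $E\varphi^2(\varepsilon)<\infty$ and $E\varphi(\varepsilon)=E[\varepsilon\varphi(\varepsilon)]=0$. As in Müller (2009, 2012), we perturb all components of the model. For small $\eta$, replace $(\vartheta,M,\pi,f)$ by

$$
\vartheta+\eta t,\qquad (1+\eta u)\,dM,\qquad \pi+\eta v\pi(1-\pi),\qquad (1+\eta\varphi)f.
$$

Here $t\in\mathbb R^p$, the functions $u$ and $v$ are bounded, $Eu(X)=0$, and $\varphi\in\mathcal S$ is bounded and continuous. Such $\varphi$ are dense in $\mathcal S$, because $\mathcal S$ is closed and has finite codimension. These paths have the scores

$$
L=u(X)+\{\delta-\pi(X)\}v(X)+\delta\{\varphi(\varepsilon)+t^\top H\ell(\varepsilon)\}. \tag{4.1}
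$$

The *tangent space* is the closure in $L_2$ of this linear set. Write $q_\eta$ for the response density along a path. The *canonical gradient* of $q(y)$ is the element $\gamma$ of the tangent space that satisfies $\partial_\eta q_\eta(y)|_{\eta=0}=E(\gamma L)$ for every path.

We use the Hájek–Le Cam characterization of efficiency (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). The limit law of every regular estimator has $N(0,E\gamma^2)$ as a convolution factor. An estimator is *efficient*, that is, regular with exactly this limit, if and only if it is asymptotically linear with influence function $\gamma$.

**Lemma 4.** *Assume Conditions F, G and R. Let $J$ be finite and $E(\delta HH^\top)$ invertible. Then the above paths are differentiable in quadratic mean with scores (4.1), and the canonical gradient of $q(y)$ is*

$$
\gamma_y=f(y-Z)-q(y)+\frac{\delta}{E\delta}\Big\{g(y-\varepsilon)-q(y)-\frac{\varepsilon}{\sigma^2}\bar q(y)\Big\}+c(y)^\top I^{-1}\delta\zeta .
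$$

This is the function in Lemma 5 of Müller (2012). It is also the summand in her Theorem 3, where the two terms of $\zeta$ are to be read as bracketed.

**Theorem 3.** *Assume Conditions K, F, G, R and B. Let $J$ be finite and $E(\delta HH^\top)$ invertible, and suppose that*

$$
\hat\vartheta-\vartheta=I^{-1}E_n(\delta\zeta)+o_p(n^{-1/2}). \tag{4.2}
$$

*Then*

$$
\sup_{y\in\mathbb R}|\hat q_w(y)-q(y)-E_n\gamma_y|=o_p(n^{-1/2}), \tag{4.3}
$$

*and $\hat q_w(y)$ is efficient for $q(y)$ for each $y\in\mathbb R$. Furthermore, $n^{1/2}(\hat q_w-q)$ converges in distribution in $C_0$ to a centered Gaussian process with covariance function $E(\gamma_y\gamma_z)$.*

*Proof.* The vector $\delta\zeta$ is centered and square-integrable, so (4.2) implies Condition T. Since $c$ is bounded, inserting (4.2) into Theorem 2 gives (4.3). Efficiency then follows from Lemma 4.

Next, $y\mapsto E_n\gamma_y$ is a continuous linear image of $(A_1,A_2,E_n\xi)$ with $\xi=(d\varepsilon,\delta\zeta)$. By Lemma 2 and (4.3), $n^{1/2}(\hat q_w-q)$ converges in distribution, in the sup-norm, to the stated Gaussian process. The limit lies in $C_0$ because $\bar q$ and $c$ do. By (2.1), $\hat q_w-q$ also lies in $C_0$. As $C_0$ is a closed subspace, the convergence holds in $C_0$. □

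## 5. Discussion

Theorem 3 contains Müller's theorem. She assumes that the covariance matrix of $\delta H$ is invertible, and this makes $E(\delta HH^\top)$ invertible. Two of her other hypotheses have not been used. One is the kernel condition $\int u^2\{k^2(u)+k'^2(u)\}\,du<\infty$, which serves her weighted $L_2$-bounds. The other is invertibility of the covariance matrix of $H$, which rules out an intercept. As in her article, an estimator satisfying (4.2) is taken as given.

The proof also shows where the stronger assumptions enter. The third derivative of $k$, the fourth moment of $H$ and the rate $nb^{7/2}\to\infty$ are needed only for (3.2). Elsewhere $nb^3\to\infty$ suffices. The upper bound on $b$ controls the bias in Theorem 1. Outside Lemma 2, the variation of $g$ plays no role beyond making $g$ bounded.

## 6. Proofs

### Proof of Lemma 1

First replace $\hat V$ by $V$, and then remove the shift using $\|h(\cdot-t)-h\|_2\le|t|\,\|h'\|_2$. This gives

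$$
\|S_s\|_2\le\|h\|_2\,E_n|\hat V-V|+|s|\,\|h'\|_2\,E_n|VD|+\big\|E_n[Vh(\cdot-U)]-E[Vh(\cdot-U)]\big\|_2 .
$$

By the Cauchy–Schwarz inequality, $E_n|VD|=O_p(n^{-1/2})$. The expected square of the last norm is an integrated variance, and is at most $E|V|^2\|h\|_2^2/n$. □

### Proof of Lemma 2

We may take $g$ right-continuous. Indeed, $\sum_z|g(z)-g(z+)|$ is finite and the errors are almost surely distinct, so this changes $A_1$ by $O(n^{-1})$ uniformly.

Being integrable and of bounded variation, $g$ and $f$ are the distribution functions of finite signed measures $dg$ and $df$. Let $F$ and $G$ be the distribution functions of $\varepsilon$ and $Z$. Then

$$
n^{1/2}A_1=\int\mathbb F_n(\cdot-z)\,dg(z),\qquad n^{1/2}A_2=\int\mathbb G_n(\cdot-z)\,df(z),
$$

where

$$
\mathbb F_n(z)=n^{1/2}E_n[d\{1(\varepsilon\le z)-F(z)\}],\qquad \mathbb G_n(z)=n^{1/2}E_n[1(Z\le z)-G(z)].
$$

Given the indicators $\delta_j$, the process $\mathbb F_n$ is $(N/n)^{1/2}/E\delta$ times the empirical process of $N$ independent errors.

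By Donsker's theorem (van der Vaart, 1998, Theorem 19.3), an empirical process converges in distribution, in the sup-norm, to a Brownian bridge composed with the distribution function. Since $F$ and $G$ are continuous, $\mathbb F_n$ and $\mathbb G_n$ therefore have limits in $C_0$. Asymptotic tightness of the components and the multivariate central limit theorem give joint convergence of $(\mathbb F_n,\mathbb G_n,n^{1/2}E_n\xi)$ to a Gaussian limit. Convolution with a finite signed measure is a bounded linear operator on the bounded Borel functions, and it preserves $C_0$. This proves the first assertion.

If bounded Borel functions $h_n$ converge uniformly to $h\in C_0$, then

$$
\|K_b*h_n-h_n\|_\infty\le(1+\|K\|_1)\|h_n-h\|_\infty+\|K_b*h-h\|_\infty\to0.
$$

The second assertion now follows from the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). It states that $\Phi_n(X_n)$ converges in distribution to $\Phi(X)$ if $X_n$ converges in distribution to $X$ and $\Phi_n(x_n)\to\Phi(x)$ whenever, along any subsequence, $x_n$ tends to a point $x$ in the range of $X$. □

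### Proof of Lemma 3

Put $m_1=E_n(\omega\hat\varepsilon)$, $m_2=E_n(\omega\hat\varepsilon^2)$ and $m_*=\max_j|\hat\varepsilon_j|$. From $\hat\varepsilon=\varepsilon-\Delta^\top\hat H$ and the law of large numbers,

$$
m_1=E_n(d\varepsilon)-\varrho^\top\Delta+o_p(n^{-1/2})=O_p(n^{-1/2}),\qquad m_2=\sigma^2+o_p(1).
$$

Since $\sigma^2$ is finite, $m_*\le\max_j|\varepsilon_j|+(nE_nD^2)^{1/2}=o_p(n^{1/2})$. Moreover, $E_n(\omega|\hat\varepsilon|)\to E|\varepsilon|>0$ in probability, while $m_1\to0$. So the observed residuals take both signs with probability tending to one.

On that event $E_n(\omega\hat w\hat\varepsilon)=0$, and $\hat w=1-\hat\lambda\delta\hat w\hat\varepsilon$ gives

$$
m_1=\hat\lambda\,E_n(\omega\hat w\hat\varepsilon^2). \tag{6.1}
$$

As $\hat w_j\ge1/(1+|\hat\lambda|m_*)$, this implies $|\hat\lambda|(m_2-|m_1|m_*)\le|m_1|$. Hence $\hat\lambda=O_p(n^{-1/2})$ and $\max_j|\hat w_j-1|=o_p(1)$. Now (6.1) reads $m_1=\hat\lambda\{\sigma^2+o_p(1)\}$, which gives the expansion.

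Finally, (6.1) shows that $E_n|\omega\hat w\hat\varepsilon-\omega\hat\varepsilon|=|m_1|=O_p(n^{-1/2})$, and $\omega\hat\varepsilon$ approximates $d\varepsilon$. □

### Proof of Lemma 4

Put $Z_\eta=r_{\vartheta+\eta t}(X)$. For small $\eta$, Condition R bounds $|Z_\eta-Z|/|\eta|$ by the square-integrable variable $|t|\{|H|+|t|a(X)\}$. Relative to a fixed measure, the density of an observation along the path is

$$
(1+\eta u)\{1+\eta(\delta-\pi)v\}\,\big[\{1+\eta\varphi(Y-Z_\eta)\}f(Y-Z_\eta)\big]^\delta .
$$

Since $J$ is finite, $\sqrt f$ has the $L_2$-derivative $-\ell\sqrt f/2$ under translation. The square roots of the other factors have bounded, pointwise convergent difference quotients. Dominated convergence gives differentiability in quadratic mean with score (4.1).

Next, $q_\eta(y)=E[\{1+\eta u(X)\}\{1+\eta\varphi(y-Z_\eta)\}f(y-Z_\eta)]$. Dominated convergence and the identity $E[(\varphi f)(y-Z)]=E[g(y-\varepsilon)\varphi(\varepsilon)]$ give

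$$
\partial_\eta q_\eta(y)|_{\eta=0}=E[f(y-Z)u(X)]+E[g(y-\varepsilon)\varphi(\varepsilon)]+t^\top\dot q(y). \tag{6.2}
$$

The function $\varphi_0(z)=\ell(z)-z/\sigma^2$ belongs to $\mathcal S$, and $H\ell(\varepsilon)=\zeta+\varrho\varphi_0(\varepsilon)$. Thus

$$
L=u(X)+\{\delta-\pi(X)\}v(X)+\delta(\varphi+t^\top\varrho\,\varphi_0)(\varepsilon)+t^\top\delta\zeta .
$$

Terms of these four types lie in the tangent space. They are mutually orthogonal, because $\varepsilon$ is independent of $(X,\delta)$ and $E[\delta(H-\varrho)]=0$.

The expression in braces in $\gamma_y$ is the projection of $g(y-\varepsilon)$ onto $\mathcal S$. Hence $\gamma_y$ is a sum of terms of the first, third and fourth types. It therefore lies in the tangent space, and

$$
E(\gamma_yL)=E[f(y-Z)u(X)]+E[g(y-\varepsilon)(\varphi+t^\top\varrho\,\varphi_0)(\varepsilon)]+t^\top c(y).
$$

Since $E[g(y-\varepsilon)\varphi_0(\varepsilon)]=-q'(y)-\sigma^{-2}\bar q(y)$, the right-hand side equals (6.2). □
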